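# The Query Complexity of Manifold Identification in Regularized Stochastic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When a smooth convex loss is combined with an $\ell_1$ or group-$\ell_1$ regularizer, stochastic methods can locate the low-dimensional manifold that contains the solution. This paper determines, up to logarithmic factors, how many stochastic partial gradients this takes. Let $\delta_i$ be the slack of block $i$ in the optimality conditions, and let $N$ be the number of examples, with $N=\infty$ for a stream. For $\rho$ above the sampling level $N^{-1/2}$, separating the blocks with $\delta_i=0$ from those with $\delta_i>\rho$ costs $\sum_i\min\{N,(\delta_i+\rho^2)^{-2}\}$ queries. The bound is attained by a dual averaging algorithm that does not know the slacks and needs no nondegeneracy, uniqueness, or growth condition. Regularized dual averaging, and every other method that evaluates all blocks it has not yet discarded, can be polynomially slower. For linear models the algorithm has a comparable running time.

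## 1. Introduction

A sparsity-inducing regularizer confines the solution of a learning problem to a manifold described by a few blocks of variables. Once those blocks are known, the problem can be finished by a method that would be unaffordable in the full space. Lee & Wright (2011; 2012) built a two-phase strategy on this idea. They proved that the regularized dual averaging (RDA) method of Xiao (2010) lies on the optimal manifold at most iterations $t$ with probability $1-O(t^{-1/4})$, assuming nondegeneracy and quadratic growth. They then proposed switching to a local method.

The strategy is only as good as its first phase, in which RDA evaluates all $n$ blocks of a gradient at every step. We ask what identification must cost when an algorithm pays only for the blocks it evaluates.

Later work has established almost sure identification for a variant of dual averaging (Duchi & Ruan, 2021) and for variance-reduced methods (Poon et al., 2018). Sun et al. (2019) bound identification times in terms of the smallest positive slack. Screening rules (Ndiaye et al., 2017; Liang & Poon, 2021) save work by discarding variables during the run. In their basic forms, all these methods evaluate every block that remains in play.

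Other algorithms sample individual coordinates. Those of Clarkson et al. (2012) and Hazan & Koren (2012) give approximate solutions for linear models, at a cost polynomial in the inverse accuracy. Saad et al. (2020) recover the support of a linear regression by bandit sampling, under irrepresentability and restricted isometry conditions.

In this paper we show that, for general smooth convex losses, the cost of identification at resolution $\rho$ is

$$H(\rho):=\sum_{i=1}^n\min\Big\{N,\ \frac1{(\delta_i+\rho^2)^2}\Big\}\tag{1}$$

up to logarithmic factors. Theorem 1 gives the algorithm. Theorem 3 gives the matching lower bound, for any prescribed small slacks among which one equals $2\rho$. Thus a resolution of order $t^{-1/4}$ from $t$ streamed examples is unavoidable, but only the blocks with almost no slack need to see that many examples.

Theorem 3 also exhibits problems on which every method that evaluates all remaining blocks needs $\Omega(n^3)$ queries, while ours needs $\tilde O(n^2)$. As a by-product, we reach objective accuracy $\epsilon$ (above order $1/N$) with $\tilde O(\sum_i\min\{N,(\delta_i+\epsilon)^{-2}\})$ queries, in place of the usual $\tilde O(n\min\{N,\epsilon^{-2}\})$. Formula (1) extends to convex programs the sum of inverse squared gaps known from best-arm identification (Even-Dar et al., 2006; Mannor & Tsitsiklis, 2004).

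The difficulty is that the slacks refer to the unknown solution, and a block can look active at the current iterate although its slack is large. Our algorithm samples a block at rate $d^{-2}$ and gives it primal weight proportional to $d^{-3}$, where $d$ is its apparent slack. An oversampled block therefore carries weight that worsens the objective, and a regret bound limits how long this can last. This self-bounding argument is adapted from the bandit analysis of Zimmert & Seldin (2021).

### 1.1. Notations

A vector $w=(w_1,\dots,w_n)$ consists of $n$ blocks of arbitrary dimensions, and $|\cdot|$ is the Euclidean norm of a block. We write $\|w\|:=\sum_i|w_i|$ and $\|g\|_*:=\max_i|g_i|$. The gradient with respect to block $i$ is $\nabla_i$. The symbol $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides powers of $\log(n/(\rho\alpha))$, where $\alpha$ is the failure probability. For an event $\mathcal A$, $\mathbb E[X;\mathcal A]$ means $\mathbb E[X1_{\mathcal A}]$.

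## 2. Regularized Stochastic Learning with Partial Gradients

For weights $\lambda_i\ge0$, we consider

$$\min_w\ \phi(w):=f(w)+\sum_{i=1}^n\lambda_i|w_i|,\qquad f(w):=\mathbb E_\xi F(w;\xi).\tag{2}$$

In the *finite-sum* case, $\xi$ is uniform on examples $\xi_1,\dots,\xi_N$, which can be accessed in any order. In the *online* case, written $N=\infty$, the algorithm draws independent examples. A *query* returns $\nabla_iF(w;\xi)$ for one block, one point, and one example.

### 2.1. Margins and Assumptions

We call (2) *admissible* if the following conditions hold.

- **Convexity and Smoothness:** Each $F(\cdot;\xi)$ is convex and differentiable, with $\|\nabla F(0;\xi)\|_*\le1$ and $\|\nabla F(w;\xi)-\nabla F(w';\xi)\|_*\le\|w-w'\|$.
- **Bounded Solution:** Some minimizer $w^*$ satisfies $\|w^*\|\le1$.

General bounds $G$, $L$, $B$ in these three places reduce to this case when $\phi(w)$ is replaced by $\phi(Bw)/(B(G+LB))$. Gradients are then measured in units of $G+LB$.

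The *margin* (slack) of block $i$ is

$$\delta_i:=\lambda_i-|\nabla_if(w^*)|.$$

Optimality gives $\delta_i\ge0$ and $\langle\nabla_if(w^*),w_i^*\rangle=-\lambda_i|w_i^*|$. In particular, $w_i^*=0$ when $\delta_i>0$. A block with $\lambda_i>3$ has $\delta_i>1$ and can be deleted in advance, so we assume $\lambda_i\le3$.

Define

$$\mathcal E(x):=\mathbb E_\xi\|\nabla F(x;\xi)-\nabla F(w^*;\xi)\|_*^2 .$$

A convex function $F$ whose gradient is 1-Lipschitz in a given norm satisfies $\|\nabla F(x)-\nabla F(x')\|_*^2\le\langle\nabla F(x)-\nabla F(x'),x-x'\rangle$ (Nesterov, 2018, Theorem 2.1.5). With Jensen's inequality, this gives

$$\|\nabla f(x)-\nabla f(w^*)\|_*^2\le\mathcal E(x)\le\langle\nabla f(x)-\nabla f(w^*),x-w^*\rangle.\tag{3}$$

If $x$ is another minimizer, the right side is nonpositive, because the subdifferential of the regularizer is monotone. Hence all minimizers have the same margins.

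**Lemma 1.** *Let $u_i\ge|x_i|$ for all $i$, and put*

$$\Gamma(x,u):=\langle\nabla f(x),x-w^*\rangle+\sum_i\lambda_i(u_i-|w_i^*|).$$

*Then $\Gamma(x,u)\ge\phi(x)-\phi(w^*)$ and $\Gamma(x,u)\ge\mathcal E(x)+\sum_i\delta_iu_i$.*

*Proof.* The first claim follows from convexity. For the second, optimality of $w^*$ gives

$$\Gamma(x,u)=\langle\nabla f(x)-\nabla f(w^*),x-w^*\rangle+\sum_i\big(\langle\nabla_if(w^*),x_i\rangle+\lambda_iu_i\big).$$

Now apply (3) and the Cauchy–Schwarz inequality. □

### 2.2. Manifold Identification

**Definition 1.** *A set $J$ of blocks* identifies the manifold at resolution $\rho$ *if*

$$\{i:\delta_i=0\}\subseteq J\subseteq\{i:\delta_i\le\rho\}.$$

Such a set contains the support of every minimizer, so restricting (2) to $J$ leaves the solution set unchanged. Suppose that $w^*$ is nondegenerate, meaning that $\delta_i>0$ for each zero block, and that $\rho$ is below the least positive margin. Then $J$ is exactly the support of $w^*$, which determines the optimal manifold.

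## 3. Dual Averaging with Adaptive Sampling

Let $\rho\in(0,1/2]$. For a sufficiently large absolute constant $C$, we assume

$$N\rho^2\ge C\log^2(n/\rho),\tag{4}$$

which is no restriction in the online case. Let $m$ be the least positive integer with $2^{1-m}\le\rho^2/(2^{33}m)$, so that $m=O(\log(1/\rho))$. Set

$$\epsilon_k:=2^{1-k},\quad\bar\epsilon:=\epsilon_m,\quad\beta:=2^{23}m,\quad\mu_i:=\lambda_i+\bar\epsilon,\quad p:=\lceil\log_2(2n+2)\rceil,\quad\sigma:=8,$$

and

$$K_0:=\sum_i\min\Big\{N,\frac{8\sigma^2}{\mu_i^2}\Big\},\qquad K^*:=\sum_i\min\Big\{N,\frac{8\sigma^2}{(\delta_i+\bar\epsilon)^2}\Big\}.$$

Since $\bar\epsilon\ge\rho^2/(2^{34}m)$, we have $K_0\le K^*=O(\sigma^2m^2H(\rho))$.

A *trial* of the algorithm takes a guess $K\ge K_0$ for the unknown $K^*$ and runs $m$ epochs. Epoch $k$ uses

$$\nu:=\epsilon_k/K,\qquad\eta:=p/(N\epsilon_k).$$

By (4), $\eta\le1/64$ in every epoch, and $\sigma^2\le N\rho^2$.

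The blocks are divided into a *sampled* set $U$ and a *promoted* set $W$. When $N=\infty$, the set $W$ stays empty and $\eta=0$. Each block has a primal value $w_i$ and a weight $u_i\ge|w_i|$.

### 3.1. Sampled Blocks

A block $i\in U$ stores a dual average $y_i$ with $|y_i|<\mu_i$. It determines

$$d_i:=\frac{\mu_i^2-|y_i|^2}{2\mu_i},\qquad r_i:=\frac{2\sigma^2}{d_i^2},\qquad u_i:=\frac{\nu r_i}{d_i},\qquad w_i:=-\frac{u_iy_i}{\mu_i}.\tag{5}$$

Here $d_i$ is the apparent slack, and $r_i$ is both the sampling rate and the length of the averaging window. We write $R:=\sum_{i\in U}r_i$.

On receiving a vector $g$, the block takes a truncated averaging step:

$$z:=\frac{g-y_i}{r_i},\qquad y_i\leftarrow y_i+z\min\Big\{1,\frac{d_i}{4|z|}\Big\}.\tag{6}$$

Since $d_i\le\mu_i-|y_i|$, this preserves $|y_i|<\mu_i$. We measure progress by

$$P_i:=\mu_i|w_i^*|+\langle w_i^*,y_i\rangle+\nu r_i/2\ \ge0.$$

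**Lemma 2.** *If $\mathbb Eg=\gamma_i$ and $\mathbb E|g-y_i|^2\le\sigma^2$, then the value $P_i'$ after (6) satisfies*

$$r_i\,\mathbb E[P_i'-P_i]\le-\langle\gamma_i,w_i-w_i^*\rangle-\mu_i(u_i-|w_i^*|)-P_i/2+6\nu r_i .$$

*Proof.* See Appendix. □

### 3.2. Promoted Blocks

Promoted blocks use variance reduction (Johnson & Zhang, 2013) within optimistic dual averaging (Rakhlin & Sridharan, 2013). Each epoch has a *reference table* $\tilde G_j=\nabla F(\tilde x;\xi_j)$, $j=1,\dots,N$, for a fixed point $\tilde x$. Its entries are queried only when needed. Its mean $\bar G$ is computed only on the blocks in $W$.

The state is $X=(a_i,c_i)_{i=1}^n$, where $a_i$ is a scalar and $c_i$ is a block. Define

$$\Theta(X):=-\frac1\eta\log\Big(1+\sum_{i=1}^ne^{-\eta a_i}\cosh(\eta|c_i|)\Big).$$

Let $h$ have components $(\lambda_i,\bar G_i)$ on $W$ and zero elsewhere. For $i\in W$, we take $(u_i,w_i)$ to be the $i$th component of $\nabla\Theta(X+h)$. Differentiation shows that $|w_i|\le u_i$ and $\sum_Wu_i\le1$.

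A *local step* at a point $x$ draws $j$ uniformly and forms

$$e:=\nabla F(x;\xi_j)-\tilde G_j$$

on $W$, with $e$ zero elsewhere. It then adds $(\lambda_i,\bar G_i+e_i)$ to $X_i$ for each $i\in W$.

**Lemma 3.** *Starting from $X=0$, any sequence of local steps, between which $W$ may change, satisfies*

$$\sum_{\rm steps}\ \sum_{i\in W}\Big(\langle\bar G_i+e_i,w_i-w_i^*\rangle+\lambda_i(u_i-|w_i^*|)\Big)\le\frac p\eta+\frac\eta2\sum_{\rm steps}\|e\|_*^2 .$$

*Proof.* The function $\Theta$ is concave because $\log\cosh|c|$ is convex. The Hessian of $\cosh|c|$ is at most $\cosh|c|$ times the identity. Hence the second derivative of $\Theta$ along a direction $e$ in the $c$-variables is at least $-\eta\|e\|_*^2$. With $v:=\nabla\Theta(X+h)$, these facts give

$$\Theta(X+h+e)\ge\Theta(X+h)+\langle v,e\rangle-\tfrac\eta2\|e\|_*^2,\qquad\Theta(X+h)\ge\Theta(X)+\langle v,h\rangle.$$

Adding and telescoping, we obtain

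$$\sum\langle v,h+e\rangle\le\Theta(X_{\rm final})-\Theta(0)+\frac\eta2\sum\|e\|_*^2.$$

We have $\Theta(0)=-\eta^{-1}\log(n+1)$. Also $\Theta(X)\le0$, and $\Theta(X)\le a_i-|c_i|+\eta^{-1}\log2$ for every $i$. Averaging these bounds with weights $1-\|w^*\|$ and $|w_i^*|$ gives

$$\Theta(X)\le\sum_i\big(a_i|w_i^*|+\langle c_i,w_i^*\rangle\big)+\eta^{-1}\log2 .$$

The claim follows, since $X_{\rm final}$ is the sum of the increments. □

### 3.3. The Algorithm

Let $s:=\sum_U|w_i|$. Gradients are evaluated at the point $x$ that equals $w$ if $s\le2$, and equals $w$ with the blocks in $U$ set to zero if $s>2$. Thus $\|x\|\le3$ always. Events are triggered by independent exponential clocks, whose rates are refreshed after each event.

> **Algorithm 1.** One trial with guess $K$.
>
> **Initialize:** Set all $y_i=0$, $W=\{i:r_i>N\}$, and $\tilde x=0$. Let $U$ be the complement of $W$.
>
> **Dual Averaging:** For $k=1,\dots,m$:
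>
> 1. Set $\nu$ and $\eta$ for epoch $k$, reset $X=0$, and draw $\tau$ uniformly from $[0,16]$.
> 2. Run the following events for time $\tau$. Abort if $\int R\,dt$ over this epoch reaches $\beta K$.
>    - *Sample step on $i\in U$, at rate $r_i$.* If $s\le2$, let $g=\nabla_iF(x;\xi)$ for a random $\xi$. If $s>2$, let $g=2w_i/|w_i|$, or $g=0$ if $w_i=0$. Apply (6). Then move $i$ to $W$ with probability $1/N$.
>    - *Local step at $x$, at rate $N$,* if $N<\infty$.
> 3. Set $\tilde x\leftarrow x$, which defines the next reference table.
>
> **Safeguarding:** For each block $i$, let $\omega$ run through $2^l\rho/4$ for $l=\lceil\log_2(4/\rho)\rceil,\dots,1,0$. Compute an estimate $b$ of $|\nabla_if(\tilde x)|$ to accuracy $\omega$, and drop the block as soon as $\lambda_i-b>\omega+\rho/4$. Abort if this phase uses more than $C'K\log(nm)$ gradient samples.
>
> **Output:** $\tilde x$ and the set of blocks not dropped.

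Here $C'$ is a large absolute constant. Each $b$ is the median of the norms of $O(\log(nm))$ independent means of $\lceil8\sigma^2/\omega^2\rceil$ gradient samples. By the Chebyshev and Hoeffding inequalities, all these estimates are accurate with probability at least $31/32$.

The analysis uses only the following two properties of the gradient evaluations. Exact queries satisfy both, and the extra freedom is used in Section 3.5.

- **(P1)** In sample steps with $s\le2$ and in safeguarding, a gradient sample $g$ is unbiased for $\nabla_if$ at the point in question, and $(\mathbb E|g|^2)^{1/2}\le\sigma-4$.
- **(P2)** In local steps and in step 3, $\nabla F(x;\xi_j)$ may be replaced by an unbiased estimate whose mean square error in $\|\cdot\|_*$ is at most $\nu R/(128\eta)$.

Since $|y_i|<4$, Lemma 2 applies to every sample step.

### 3.4. Identification Bound

**Lemma 4.** *Let $\mathcal A$ be the event that all $m$ epochs are completed.*

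*(a) For every $K\ge K_0$, the epochs use $O(m^2\beta K)$ queries in expectation, and the final $\tilde x$ satisfies*

$$\mathbb E\big[\max\{\mathcal E(\tilde x),\ \phi(\tilde x)-\phi(w^*)\};\mathcal A\big]\le2\beta\bar\epsilon .$$

*(b) If $K\ge K^*$, then $\mathbb P(\mathcal A)\ge15/16$.*

*Proof.* By the abort rule, the expected number of sample steps is at most $m\beta K$. Hence $N\,\mathbb E|W|\le K_0+m\beta K$ at the end of the trial. A promoted block costs $O(N)$ expected queries per epoch. This proves the query bound.

For the other claims, define

$$\Delta:=\Gamma(x,u)+\bar\epsilon\sum_Uu_i,\qquad V:=\sum_UP_i,\qquad Y:=\Delta+V+\nu R .$$

By Lemma 1,

$$\Delta\ge\phi(x)-\phi(w^*),\qquad\Delta\ge\mathcal E(x)+\sum_U(\delta_i+\bar\epsilon)u_i.\tag{7}$$

*(i) One epoch.* Condition on the state at the start of epoch $k$. Let $V_0$ be the initial value of $V$, and let

$$\tilde{\mathcal E}:=\frac1N\sum_j\|\tilde G_j-\nabla F(w^*;\xi_j)\|_*^2,$$

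with $\tilde{\mathcal E}:=0$ when $N=\infty$. Ignoring $\tau$, run the events until $T$, the earlier of time 16 and the abort time. All integrals below are over $[0,T]$.

Let $\gamma_i$ be the conditional mean of $g$ in a sample step, and put

$$D_U:=\sum_U\big(\langle\gamma_i,w_i-w_i^*\rangle+\mu_i(u_i-|w_i^*|)\big),$$

$$D_W:=\sum_W\big(\langle\nabla_if(x),w_i-w_i^*\rangle+\lambda_i(u_i-|w_i^*|)\big).$$

We have

$$\sum_U\langle\gamma_i,w_i-w_i^*\rangle\ge\sum_U\langle\nabla_if(x),x_i-w_i^*\rangle.$$

For $s\le2$ this is an equality. For $s>2$ the left side is at least $2(s-1)\ge2$, and the right side is at most $\|\nabla f(x)\|_*\le2$, because then $\|x\|\le1$. Consequently

$$D_U+D_W\ge\Delta-\bar\epsilon.\tag{8}$$

A promotion removes a nonnegative term from $V$. Lemma 2 and Dynkin's formula therefore give

$$\mathbb E\int(D_U+V/2)\le V_0+6\nu\,\mathbb E\int R.\tag{9}$$

Local steps occur at rate $N$, and $\bar G_i+e_i$ is unbiased for $\nabla_if(x)$. By (P2), the conditional mean of $\|e\|_*^2$ is at most $3\big(\mathcal E(x)+\tilde{\mathcal E}+\nu R/(128\eta)\big)$. Taking expectations in Lemma 3 and dividing by $N$ gives

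$$\mathbb E\int D_W\le\epsilon_k+24\eta\tilde{\mathcal E}+\mathbb E\int\Big(\frac{3\eta}2\mathcal E(x)+\frac{3\nu R}{256}\Big).\tag{10}$$

This is trivial when $N=\infty$. Combining (7)–(10), we find

$$\tfrac12\,\mathbb E\int Y\le V_0+24\eta\tilde{\mathcal E}+17\epsilon_k+7\nu\,\mathbb E\int R.\tag{11}$$

To justify these expectations, first stop after a fixed number of events. Up to that time the integrands are bounded, since a step changes $d_i$ by a factor of at most two. The abort rule makes the number of events almost surely finite, so (11) follows by monotone convergence.

*(ii) Linking the epochs.* Now remove the conditioning, and count all quantities as zero on runs aborted in an earlier epoch. Let $\bar Y_k$ be the expectation of $Y$ at the end of epoch $k$, on the event that no abort has occurred. Since $\tau$ is independent and uniform,

$$\bar Y_k=\tfrac1{16}\,\mathbb E\int Y .$$

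At the change of epoch $\nu$ is halved, so $V$ does not increase. By (P2), the new table has expected error at most $2\mathcal E(x)+\nu R/(64\eta)$, in the old parameters. The new value of $\eta$ is twice the old one and at most $1/64$. Thus the new value of $V_0+24\eta\tilde{\mathcal E}$ has conditional mean at most the old value of $Y$.

In the first epoch, $V_0\le4+\frac12$ and $\tilde{\mathcal E}\le1$. Setting $\bar Y_0:=8$ and dividing (11) by 8, we obtain

$$\bar Y_k\le\tfrac18\bar Y_{k-1}+3\epsilon_k+\nu\,\mathbb E\int R,\qquad k=1,\dots,m.\tag{12}$$

The abort rule gives $\nu\int R\le\beta\epsilon_k$. By induction, $\bar Y_k\le2\beta\epsilon_k$. With (7), this proves (a).

*(iii) The sampling cost bounds itself.* For any $\omega>0$, (5) gives

$$\nu r_i\le\omega u_i+2\nu\sigma^2/\omega^2.\tag{13}$$

Indeed, $\nu r_i=d_iu_i\le\omega u_i$ if $d_i\le\omega$, and $r_i\le2\sigma^2/\omega^2$ otherwise.

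Apply (13) with $\omega=(\delta_i+\bar\epsilon)/32$ to each block whose term in $K^*$ is less than $N$. For each other block, use the fact that the expected number of sample steps up to its promotion is at most $N$. With (7), $T\le16$, and $K\ge K^*$, this yields

$$\nu\,\mathbb E\int R\le\tfrac1{32}\,\mathbb E\int\Delta+4096\,\nu K^*\le\tfrac12\bar Y_k+4096\,\epsilon_k .$$

Substitution in (12) gives $\bar Y_k\le\frac14\bar Y_{k-1}+8198\,\epsilon_k$, so $\bar Y_k\le2^{15}\epsilon_k$ by induction. Since $\nu R\le Y$, we get $\mathbb E\int R\le2^{19}K$. By Markov's inequality, each epoch aborts with probability at most $2^{19}/\beta=1/(16m)$. This proves (b). □

The full algorithm tries $K=2^lK_0$ for $l=0,1,\dots$. For each guess it runs $q_l:=\lceil32\log((l+2)^2/\alpha)\rceil$ independent trials, and it stops at the first guess for which at most $q_l/4$ of them abort. It returns the set $J$ of blocks kept by at least $q_l/2$ of these trials, and the mean $\hat w$ of the points they output.

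**Theorem 1.** *Let $\rho,\alpha\in(0,1/2]$, and assume (4). On every admissible problem, the algorithm makes $\tilde O(H(\rho))$ queries in expectation. With probability at least $1-\alpha$, the set $J$ identifies the manifold at resolution $\rho$. Moreover,*

$$\mathbb E\,\phi(\hat w)-\phi(w^*)=O(\rho^2\log(1/\rho)).$$

*Proof.* Call a trial *bad* if it completes its epochs and either $\mathcal E(\tilde x)>\rho^2/16$ or some safeguarding estimate is inaccurate. By Lemma 4(a), for every guess this has probability at most $32\beta\bar\epsilon/\rho^2+1/32\le1/16$.

Consider a trial that completes its epochs and is not bad. By (3), every estimate satisfies

$$|(\lambda_i-b)-\delta_i|\le\omega+\rho/4 .$$

A block with $\delta_i=0$ is therefore never dropped, and block $i$ is dropped no later than the first level with $4\omega<\delta_i$. So any set that the trial outputs satisfies Definition 1.

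In such a trial, safeguarding uses $O(\sigma^2(\delta_i+\rho)^{-2}\log(nm))$ samples on block $i$. Since $\rho\ge\bar\epsilon$ and $\sigma^2/\rho^2\le N$, the total is at most $C'K^*\log(nm)$. With Lemma 4(b), it follows that a trial with $K\ge K^*$ aborts with probability at most $1/8$.

By Hoeffding's inequality, at least $q_l/4$ trials are bad at guess $l$ with probability at most $\alpha/(l+2)^2$. With probability at least $1-\alpha$, this happens for no $l$. At the final guess, more than half of the trials then output correct sets, and so the vote is correct.

The same inequality shows that each guess $K\ge K^*$ ends the algorithm with probability at least $3/4$. The first such guess has $K\le2K^*$ and $l=O(m)$. A trial costs $\tilde O(K)$ in expectation, so the total expected cost is $\tilde O(K^*)=\tilde O(H(\rho))$.

Finally, by convexity, $\phi(\hat w)-\phi(w^*)$ is at most $4/(3q_l)$ times the sum of the objective errors of the points output at the last guess. We bound this by the sum of the same expression over all guesses reached. Given that it is reached, each guess contributes at most $\frac83\beta\bar\epsilon\le\rho^2$ in expectation, by Lemma 4(a). The expected number of guesses is $O(m)$. □

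### 3.5. Specification for Linear Models

Suppose that $N<\infty$, the blocks are scalars, and $F(w;\xi_j)=\ell_j(\langle A_j,w\rangle)$. Assume that $|A_{ji}|\le1$, and that each $\ell_j$ is convex with $|\ell_j'(0)|\le1$ and $\ell_j'$ 1-Lipschitz. After scaling, this covers the lasso and $\ell_1$-regularized logistic regression.

An exact partial derivative now requires a whole row of $A$. We avoid that cost by the multilevel randomization of Blanchet & Glynn (2015). Reading an entry, evaluating $\ell_j'$, drawing a random number, and elementary real operations each count as one operation.

**Theorem 2.** *For these models, the conclusions of Theorem 1 about $J$ and $\hat w$ can be achieved with $\tilde O(N+H(\rho))$ expected operations.*

*Proof.* We first estimate $\theta:=\ell_j'(z+\langle A_j,v\rangle)$ for a known scalar $z$, a vector $v$, and an integer $M\ge1$. Draw independent indices $I$ with probabilities $|v_I|/\|v\|$. Each gives an unbiased estimate $\|v\|\operatorname{sgn}(v_I)A_{jI}$ of $\langle A_j,v\rangle$.

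For $0\le l<p$, let $\theta_l$ be $\ell_j'$ evaluated at $z$ plus the mean of the first $2^lM$ estimates. Let $\theta_p:=\theta$, which costs $n\le2^p$ reads. Then $\mathbb E(\theta_l-\theta)^2\le2^{-l}\|v\|^2/M$.

With probability $2^{-l}$, for $l=1,\dots,p$, return $\hat\theta:=\theta_0+2^l(\theta_l-\theta_{l-1})$. With the remaining probability, return $\theta_0$. This estimate is unbiased, uses at most $(p+1)M$ reads in expectation, and satisfies

$$\mathbb E(\hat\theta-\theta)^2\le(2+12p)\|v\|^2/M\le14p\|v\|^2/M.\tag{14}$$

We use $\hat\theta A_j$ as the gradient estimate. We set $\sigma:=30p$, for which (4) still gives $\sigma^2\le N\rho^2$, and we start the guesses at $K_0+N$.

For (P1), take $z=0$, $v=x$, and $M=1$. Then $(\mathbb E|g|^2)^{1/2}\le4+3\sqrt{14p}\le\sigma-4$.

For (P2), read exactly the entries in $W$ and those with $r_i\ge N$, of which there are at most $|W|+R/N$. Let $z$ be their contribution to $\langle A_j,x\rangle$, let $v$ be the rest of $x$, and take $M=1+\lfloor R/N\rfloor$. By (5), $\|v\|\le\nu R\sqrt{N/2}/\sigma$. Since $K\ge N$, we have $\nu N^2\le\epsilon_kN=p/\eta$. So (14) is at most

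$$\frac{7p\,\nu^2N^2R}{\sigma^2}\le\frac{7p^2\nu R}{\sigma^2\eta}\le\frac{\nu R}{128\eta}.$$

The reference table is stored as $N$ scalars $\hat\theta_j$.

Keep the rates and weights in binary sum trees, with the promoted weights stored up to their common normalizing factor. In expectation, a sample step then costs $\tilde O(1)$ and a promotion costs $\tilde O(N)$. A local step or a new table scalar costs $\tilde O(1+|W|+R/N)$. The expected value of $R$ at the end of an epoch, on the event of no abort, is at most $\beta K/16$. Setting up an epoch costs $\tilde O(n+N|W|)$, and $n\le K_0$. Hence a trial takes $\tilde O(K)$ expected operations. □

In particular, take $\rho$ of order $\log(nN)/\sqrt N$. Finding $J$ and reading all its columns then takes $\tilde O(N+\sum_i\min\{N,\delta_i^{-2}\})$ operations when the algorithm succeeds, whatever the ratio of $N$ to $n$. A local phase on those columns has exactly the solutions of the full problem.

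## 4. Lower Bounds

Call an algorithm *valid* if, on every admissible problem, it identifies the manifold at resolution $\rho$ with probability at least $0.9$.

An *elimination method* keeps a working set that starts with all blocks and only shrinks. At each step it queries every block of the working set once, at points and examples of its choice, and at the end it returns the working set. RDA, proximal SVRG, and SAGA have this form, with any switching rule and with or without dynamic screening.

**Theorem 3.** *Let $0<\rho\le1/32$, and let $N$ be infinite or an even integer at least 4.*

*(a) Let $\delta_1,\dots,\delta_n\in[0,1/16]$, with at least one equal to $2\rho$. For every valid algorithm, there is an admissible problem with these margins on which it makes at least $H(\rho)/6400$ queries in expectation.*

*(b) For the margins $(0,2\rho,\dots,2\rho)$ and every valid elimination method, there is an admissible problem on which the expected number of queries is at least $(n-1)\min\{N,\rho^{-4}\}/6400$.*

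*Proof.* We use a change of measure, as in bandit lower bounds (Mannor & Tsitsiklis, 2004). Take scalar blocks and $\lambda_i=1/2$. Let $\mathcal T:=\{i:\delta_i=2\rho\}$, and define

$$f(w):=\frac12\Big(2\rho\sum_{i\notin\mathcal T}w_i-\sum_{i\in\mathcal T}w_i\Big)^2-\sum_i\Big(\frac12-\delta_i\Big)w_i .$$

The origin is a minimizer of $\phi$, with the prescribed margins. Consider replacing $f$ by $f-t_iw_i$ for a single $i$.

- If $i\in\mathcal T$, take $t_i:=2\rho$. The origin remains optimal, and block $i$ has margin zero.
- If $i\notin\mathcal T$, take $t_i:=\delta_i+4\rho^2$. At the $i$th unit vector, the partial derivatives of the tilted function equal $-1/2$ on $\{i\}\cup\mathcal T$. On every other block $l$ they equal $-1/2+\delta_l+4\rho^2$. So this vector is optimal, and *every block of $\mathcal T$ has margin zero*.

In both cases $t_i\le1/8$ and $t_i\le4(\delta_i+\rho^2)$.

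We hide the tilts in noise by setting $F(w;\xi_j):=f(w)-\sum_i\zeta_{ji}w_i$, with independent random columns $(\zeta_{ji})_j$. Under the *null* distribution every column has mean zero. Under *alternative $i$*, only column $i$ changes, and it has mean $t_i$.

- If $N=\infty$, the entries are independent and equal to $\pm1/2$. The probability of a plus sign is $1/2$ under the null and $1/2+t_i$ under the alternative.
- If $N<\infty$, let $b_i:=\lceil t_iN\rceil$. The entries are $\pm t_iN/(2b_i)$, in uniformly random order. There are $N/2$ plus signs under the null and $N/2+b_i$ under the alternative.

All these problems are admissible, and a query reveals only one entry $\zeta_{ji}$.

Put $n_i:=\min\{N,t_i^{-2}\}/200$, and stop the algorithm before it exceeds $n_i$ queries to block $i$. Until then, a new entry of column $i$ is positive with null probability $\pi\in[1/3,2/3]$. Its probability $\pi'$ under the alternative satisfies $|\pi'-\pi|\le\frac43(t_i+1/N)$.

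The Kullback–Leibler divergence of this entry, from the alternative to the null, is at most

$$\frac{(\pi'-\pi)^2}{\pi(1-\pi)}\le8(t_i+1/N)^2.$$

The other columns contribute nothing. By the chain rule and Pinsker's inequality, the stopped transcripts are at total variation distance at most

$$\sqrt{4n_i(t_i+1/N)^2}\le\sqrt{0.08}<0.3.\tag{15}$$

For (a), choose a block $l\in\mathcal T$ whose margin is zero under alternative $i$. Consider the event that the algorithm halts after at most $n_i$ queries to block $i$ and excludes $l$. Its probability is at most $0.1$ under the alternative, and so at most $0.4$ under the null by (15).

Under the null, however, $l$ must be excluded with probability at least $0.9$. Hence block $i$ receives more than $n_i$ queries with probability at least $1/2$. The expected total under the null is at least $\sum_in_i/2\ge H(\rho)/6400$. For finite $N$, some realization of the columns attains this average.

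For (b), use alternative 1 and the event that some block of $\mathcal T$ is dropped after at most $n_1$ steps. This event again has probability at most $0.1$ under the alternative and at most $0.4$ under the null. So, with null probability at least $1/2$, the method takes more than $n_1$ steps with all $n-1$ blocks of $\mathcal T$ present. Since $t_1=4\rho^2$, the bound follows. □

For the margins in (b), $H(\rho)=O(\rho^{-4}+n\rho^{-2})$. With $\rho=n^{-1/2}$ and $N\ge n^2$, every valid elimination method needs $\Omega(n^3)$ queries, as does any method that computes a single full gradient. The algorithm of Theorem 1 needs $\tilde O(n^2)$.

## 5. Conclusion

For $\ell_1$ and group-$\ell_1$ regularization, we have shown that the cost of manifold identification is the sum (1) of separate contributions from the blocks, up to logarithmic factors. This holds although the loss may couple the blocks arbitrarily. Discarding blocks one after another cannot attain the bound, whereas a dual averaging method whose sampling rates can both rise and fall does.

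The constants are large and have not been optimized, and we make no claim about practical speed. The results do not cover resolutions below $N^{-1/2}$, or regularizers that do not separate into blocks, such as the nuclear norm.

## Appendix: Proof of Lemma 2

We drop the index $i$, use primes for updated values, and write $v:=y'-y$. From (5) and (6),

$$\mathbb Ez=\frac{\gamma-y}{r},\qquad\mathbb E|z|^2\le\frac{\sigma^2}{r^2}=\frac{d^2}{2r},\qquad|v-z|=\Big(|z|-\frac d4\Big)_+\le\frac{|z|^2}{d}.\tag{16}$$

Write $P=Q+\nu r/2$, where $Q:=\mu|w^*|+\langle w^*,y\rangle\ge d|w^*|$. By (16),

$$r\,\mathbb E[Q'-Q]\le\langle w^*,\gamma-y\rangle+\frac{d|w^*|}2\le\langle w^*,\gamma\rangle+\mu|w^*|-\frac Q2.\tag{17}$$

For the second part of $P$, put

$$t:=\frac{d'-d}{d}=-\frac{\langle y,v\rangle}{\mu d}-\frac{|v|^2}{2\mu d}.$$

Since $\mu\ge2d$ and $|v|\le\min\{|z|,d/4\}$, we have $|t|\le17|v|/(16d)<1/2$. By (16), we also have

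$$-t\le\frac{\langle y,z\rangle}{\mu d}+\frac{5|z|^2}{4d^2}.$$

The inequality $(1+t)^{-2}\le1-2t+8t^2$ holds for $t\ge-1/2$. As $r'=r(1+t)^{-2}$, it gives

$$r'-r\le r\Big(\frac{2\langle y,z\rangle}{\mu d}+\frac{12|z|^2}{d^2}\Big).$$

Taking expectations and using (16),

$$\mathbb E[r'-r]\le\frac{2\langle y,\gamma-y\rangle}{\mu d}+6 .$$

Multiply by $\nu r/2$, and use $w=-uy/\mu$, $|y|^2/\mu=\mu-2d$, and $ud=\nu r$. The result is

$$r\,\mathbb E\Big[\frac{\nu r'}2-\frac{\nu r}2\Big]\le-\langle\gamma,w\rangle-\mu u+5\nu r.\tag{18}$$

Adding (17) and (18), and substituting $Q/2=P/2-\nu r/4$, proves the lemma. □
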